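# THE LIPSCHITZ MAPPING RANK OF OPEN-ENDED DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Open-ended data may attach several labels to one input, and its *mapping rank* $R$ is the least number of functions that reproduce all of them. These functions are arbitrary, whereas the models trained in practice are Lipschitz. We ask how many Lipschitz models are needed when the set of labels is itself a Lipschitz function of the input. For labels in $\mathbb R^k$ and inputs of intrinsic dimension $d$, the answer is exactly
$$\min\{k,d+1\}\,(2^{R-1}-1)+1 .$$
This many models fit the data with a Lipschitz constant independent of its size. With one model fewer, no such constant exists. For scalar labels we also determine the cost of using too few models. The optimal error of $K$ models with Lipschitz constant $L$ has order $L^{-t}$, for an explicit integer $t$ depending on $K$ and $R$.

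## 1 INTRODUCTION

When data is pooled from several sources, one input can have several correct labels, and a learner needs several models. The paper *Subjective Learning for Open-Ended Data* measures this need by the mapping rank $R$, the least number of functions whose graphs contain the dataset. Its Open-ended Supervised Learning (OSL) framework trains $K$ models and gives each batch to the one that fits best. That paper proves that $K\ge R$ is necessary, and suggests that $R$, rather than the number $N$ of domains, determines a sufficient $K$.

Mapping rank, however, treats each input separately, and a regular model cannot. Take the inputs $0$ and $\delta$, and four 1-Lipschitz targets whose values at these inputs are
$$(0,0),\qquad(\delta,0),\qquad(1,1-\delta),\qquad(1,1).$$
Each input has three labels, so $R=3$. If $\delta<1/(L+2)$, an $L$-Lipschitz model that meets the data near label $0$ cannot meet it near label $1$. Two models are needed at each end, four in all. This leads to the following measure.

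**Definition 1** (Lipschitz mapping rank). *Let $\mathcal X$ be a metric space and $Z\subset\mathcal X\times\mathbb R^k$ a finite dataset. Its $L$-Lipschitz mapping rank $R_L(Z)$ is the least number of $L$-Lipschitz functions $\mathcal X\to\mathbb R^k$ whose graphs together contain $Z$.*

Is $R_L$ controlled by $R$, however many domains there are? The question requires an assumption, since even rank-one data can be arbitrarily rough. We assume only that the label set moves at bounded speed with the input. Labels may split, merge and circle around each other. We make three contributions.

**The exact number of models.** We determine the worst-case Lipschitz mapping rank for every rank, label dimension and input dimension (Section 3.1). It is exponential in $R$ already for scalar regression on an interval.

**An allocation rule that glues.** Assignments of labels to models on overlapping regions usually disagree. We encode assignments by potentials, which can be merged by taking a maximum without adding any model (Section 2). The resulting models also tolerate bounded label noise.

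**The error of smaller model sets.** For scalar labels, we find the optimal rate in $L$ for every $K$ (Section 3.2).

## 2 FITTING OPEN-ENDED DATA WITH LIPSCHITZ MODELS

We write $\rho$ for the metric on $\mathcal X$, $|\cdot|$ for the Euclidean norm and $d_H$ for the Hausdorff distance. Products of metric spaces carry the maximum metric. Put $a_+=\max\{a,0\}$ and
$$\kappa_k(R):=k(2^{R-1}-1)+1 .$$

### 2.1 PROBLEM STATEMENT

Let $X_Z$ be the set of inputs occurring in $Z$, and let $Z(x)$ be the set of labels of $x$. The mapping rank equals $\max_x|Z(x)|$. We call $Z$ *regular* if
$$d_H\big(Z(x),Z(x')\big)\le\rho(x,x')\qquad\text{for all }x,x'\in X_Z. \tag{1}$$
For $R=1$ this says that the target is 1-Lipschitz. Condition (1) holds whenever any number of domains share their inputs and have 1-Lipschitz targets. After rescaling, it also covers labels that admit only local targets, such as the two directions along a line.

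We say that $X_Z$ is *$(d,A)$-dimensional* if, for all $r>0$ and $\Lambda\ge1$, every subset of diameter at most $r$ is a union of at most $A\Lambda^d$ sets of diameter at most $r/\Lambda$. All subsets of $\mathbb R^d$, or of a fixed compact Riemannian $d$-manifold, satisfy this with a common $A$.

### 2.2 GLOBAL ERROR

With the loss $\min\{1,|y-y'|\}$ and one sample per episode, the OSL objective of a model set $H$ is the average over the data of $\min_{h\in H}\min\{1,|h(x)-y|\}$. It vanishes exactly when the graphs of $H$ cover $Z$. Thus $R_L(Z)$ is the least $K$ for which $L$-Lipschitz models reach zero error.

Selecting one model for a whole episode or domain can only increase the error, so our lower bounds apply to those objectives too. Our upper bounds concern the pointwise fit. They also give domain-wise error at most $(L+1)r$ when each domain has a 1-Lipschitz target and inputs of diameter at most $r$.

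### 2.3 DERIVATION OF THE ALLOCATION RULE

We look for models that depend on $x$ only through $S=Z(x)$. Let
$$\mathcal Z_R=\{(S,y): y\in S\subset\mathbb R^k,\ |S|\le R\}.$$
Index the models by a finite set $V$ of vectors in the unit ball of $\mathbb R^k$. For a small margin $c\in(0,1]$, put
$$g_v(z)=\langle v,z\rangle+c|z| .$$
A *$V$-potential* is a Lipschitz function $\varphi:\mathcal Z_R\to\mathbb R$ with $|\varphi(S,y)|\le4\operatorname{diam}S$, such that every $(S,y)$ has some $v\in V$ satisfying
$$\varphi(S,z)-\varphi(S,y)\ge g_v(z-y)\qquad\text{for all }z\in S. \tag{2}$$
We then allocate $(S,y)$ to model $v$.

One can read $\varphi(S,z)$ as the price of label $z$. Model $v$ chooses the label maximizing $\langle v,z\rangle-\varphi(S,z)$, and (2) says that every label is some model's choice by a clear margin. The margin makes each model Lipschitz. Moreover, (2) survives taking a pointwise maximum: use the vector supplied by the function that is largest at $y$.

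### 2.4 OVERALL CONSTRUCTION

We build potentials by induction on $R$. Near a given label set, all label sets split into the same $j\ge2$ small clusters, each with at most $R-j+1$ points. A fair-division argument finds prices at which every cluster attracts $\kappa_k(R-j+1)$ models. Induction handles the inside of each cluster, and a supremum merges the local solutions.

## 3 THEORETICAL ANALYSIS

We state the results here and prove them in Appendix A.

### 3.1 NUMBER OF MODELS

The construction yields a single family of maps that serves all regular datasets.

**Proposition 1** (Universal models). *There are $C=C(R,k)$ and $C$-Lipschitz maps $F_1,\dots,F_{\kappa_k(R)}$, from the nonempty compact subsets of $\mathbb R^k$ to $\mathbb R^k$, such that $S\subseteq\{F_1(S),\dots,F_{\kappa_k(R)}(S)\}$ whenever $|S|\le R$.*

Low-dimensional inputs allow a further saving, and the resulting count is optimal.

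**Theorem 1** (Exact number of models). *Let $R,k\ge1$ and $d\ge0$ be integers, and put $q=\min\{k,d+1\}$.*

*(a) For every $A$ there is $L=L(R,k,d,A)$ such that every regular dataset of mapping rank at most $R$, with labels in $\mathbb R^k$ and $(d,A)$-dimensional inputs, satisfies $R_L(Z)\le\kappa_q(R)$.*

*(b) There is $A=A(R,q)$ such that, for every $L$, some such dataset with $\mathcal X=\mathbb R^{2q-1}$ satisfies $R_L(Z)\ge\kappa_q(R)$.*

The formula solves the recursion $\kappa_q(R)=2\kappa_q(R-1)+(q-1)$. The factor two arises because either of two labels may be about to split into $R-1$ labels, so both must keep enough models nearby. The additional $q-1$ models allow the two labels to exchange places.

Noise can make the mapping rank as large as the dataset. The relevant quantity is then $r_R(S)$, the least radius at which $R$ balls cover the label set $S$.

**Corollary 1** (Noisy labels). *For every nonempty compact $S\subset\mathbb R^k$, each point of $S$ lies within $(C+1)\,r_R(S)$ of some $F_\ell(S)$. No smaller family of Lipschitz maps achieves this, even with another constant in place of $C+1$.*

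**Comparison with existing bounds.** The OSL paper gives $K\ge R$. At $R=2$, our value $\min\{k+1,d+2\}$ agrees with classical counts for covering a space by closed sets that separate the points exchanged by an involution (the Lusternik–Schnirelmann theorem; Aarts et al., 1996). If the labels instead form a multiset of exactly $R$ points that is Lipschitz under matching, then sorting each coordinate gives $R^k$ Lipschitz models. The exponential growth in $R$ therefore comes from a specific feature of mapping rank: it counts distinct labels and forgets how many domains share each one.

### 3.2 APPROXIMATION ERROR

We now take $k=1$ and allow arbitrary metric input spaces. Define
$$E(R,K,L)=\sup_Z\ \inf_H\ \max_{(x,y)\in Z}\ \min_{h\in H}|h(x)-y| .$$
Here $Z$ ranges over regular datasets of rank at most $R$ with labels in $[0,1]$, and $H$ over sets of $K$ models that are $L$-Lipschitz. Let
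$$\Pi(R,t)=\max\Big\{j_1\cdots j_t:\ j_s\in\mathbb Z_{\ge1},\ \sum_s(j_s-1)\le R-1\Big\}.$$
This increases from $\Pi(R,0)=1$ through $\Pi(R,1)=R$ to its final value $\Pi(R,R-1)=2^{R-1}$.

**Theorem 2** (Error rates for scalar labels).

*(a) Every regular dataset of rank at most $R$ with real labels satisfies $R_3(Z)\le2^{R-1}$.*

*(b) If $\Pi(R,t)\le K<\Pi(R,t+1)$ and $L\ge1$, then*
$$\frac1{8R}\Big(\frac1{4RL}\Big)^t\ \le\ E(R,K,L)\ \le\ \frac12\Big(\frac{4R}{L}\Big)^t. \tag{3}$$

**Remark 1.** The dataset giving the lower bound in (3) consists of 1-Lipschitz targets on a common subset of $[0,1]$. It has at most $R\,2^{R-1}$ points, whatever $L$ is. Hence the worst-case *average* error also has order $L^{-t}$.

## 4 EXAMPLES

**Exact fitting.** In the three-function regression experiment of the OSL paper, $N=R=3$, so the targets themselves are three suitable models. For Lipschitz targets, the gap between $R$ and $R_L$ opens only when $N>R$. Table 1 shows how large it can become.

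Table 1: Worst-case number of Lipschitz models.

| $\min\{k,d+1\}$ | $R=2$ | $R=3$ | $R=4$ | $R=5$ | $R=6$ |
|---|---|---|---|---|---|
| 1 | 2 | 4 | 8 | 16 | 32 |
| 2 | 3 | 7 | 15 | 31 | 63 |
| 3 | 4 | 10 | 22 | 46 | 94 |

**Approximate fitting.** Additional models improve the rate in steps, as Table 2 shows.

Table 2: Optimal error for scalar labels and $R=5$.

| $K$ | 1–4 | 5–8 | 9–11 | 12–15 | 16 or more |
|---|---|---|---|---|---|
| $E(5,K,L)$ | $\Theta(1)$ | $\Theta(L^{-1})$ | $\Theta(L^{-2})$ | $\Theta(L^{-3})$ | $0$ for $L\ge3$ |

## 5 RELATED WORK

Listing an unordered set of $R$ vectors with exactly $R$ outputs forces discontinuities when $R,k\ge2$. This is the responsibility problem of set prediction (Zhang et al., 2020; Hayes et al., 2023). Dym et al. (2024) restore continuity of invariant networks by weighted averages over orderings. These works fix the number of points, as does the theory of $Q$-valued functions, from which we take the idea of induction over separated clusters (De Lellis & Spadaro, 2011). In facility location, Durocher (2006) showed that three facilities of bounded velocity cannot approximate the mobile 3-centre. This is the obstruction in our opening example. Corollary 1 gives the exact number of facilities that removes it, for every $R$ and $k$, when their positions are Lipschitz functions of the client set. To our knowledge, neither this number nor the exponents in (3) were known.

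Our prices are the weights of a power diagram (Aurenhammer et al., 1998), and their closure under maxima is a form of tropical convexity (Develin & Sturmfels, 2004). The clustering is the farthest-first traversal of Gonzalez (1985). Lemma 3 is a Lipschitz counterpart of a fibrewise embedding theorem of Pasynkov (1996). Its proof uses coloured nets as in Assouad (1983) and shrinking perturbations as in Donaldson (1996). Lemma 4 combines Borsuk–Ulam with the multicolouring inequality of Stahl (1976). Chain decompositions were used to cover point sets by Lipschitz graphs by Alberti et al. (2005).

## 6 DISCUSSION

On regular data, mapping rank does bound the number of Lipschitz models independently of the number of domains. The sharp bound is exponential, because models that are redundant at one input can be indispensable at an arbitrarily close one.

**Limitations and future work.** Our results concern the existence of models and do not show that gradient descent finds them. For vector labels, our Lipschitz constant grows rapidly with $R$, and we have not determined the analogue of (3). The inputs in Theorem 1(b) have intrinsic dimension $q-1$ but ambient dimension $2q-1$, so fewer models might suffice for inputs in $\mathbb R^d$ itself. Finally, if all domains share their inputs and have 1-Lipschitz vector-valued targets, we only place the answer between $2^{R-1}$ and $\kappa_q(R)$.

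## REFERENCES

- *Subjective Learning for Open-Ended Data.* The source paper.
- J. Aarts, R. Fokkink, H. Vermeer. Variations on a theorem of Lusternik and Schnirelmann. *Topology*, 1996.
- G. Alberti, M. Csörnyei, D. Preiss. Structure of null sets in the plane and applications. *European Congress of Mathematics*, 2005.
- P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.
- F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 1998.
- C. De Lellis, E. Spadaro. $Q$-valued functions revisited. *Mem. Amer. Math. Soc.*, 2011.
- M. Develin, B. Sturmfels. Tropical convexity. *Doc. Math.*, 2004.
- S. Donaldson. Symplectic submanifolds and almost-complex geometry. *J. Differential Geom.*, 1996.
- S. Durocher. *Geometric Facility Location under Continuous Motion.* PhD thesis, University of British Columbia, 2006.
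- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.
- B. Hayes, C. Saitis, G. Fazekas. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499, 2023.
- B. Pasynkov. On the geometry of continuous maps of finite-dimensional compact metric spaces. *Proc. Steklov Inst. Math.*, 1996.
- S. Stahl. $n$-tuple colorings and associated graphs. *J. Combin. Theory B*, 1976.
- Y. Zhang, J. Hare, A. Prügel-Bennett. FSPool: Learning set representations with featurewise sort pooling. *ICLR*, 2020.

## A PROOFS OF THEORETICAL RESULTS

We use four classical facts.

- **McShane.** A real $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension. Applied to each coordinate, this extends maps into $\mathbb R^k$ at the cost of a factor $\sqrt k$.
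- **Knaster–Kuratowski–Mazurkiewicz (KKM).** If open sets $G_1,\dots,G_j$ cover a simplex with $j$ vertices, and each $G_i$ misses the facet opposite vertex $i$, then they have a common point.
- **Borsuk–Ulam.** A continuous odd map $\mathbb S^{q-1}\to\mathbb R^p$ has a zero if $p<q$.
- **Mirsky.** A finite poset whose chains have at most $M$ elements is a union of $M$ antichains.

### A.1 PROOFS OF PROPOSITION 1 AND COROLLARY 1

Fix $R$ and $k$, and write $\kappa=\kappa_k$. Choose a set $V^*$ of $\kappa(R)$ points in the unit ball, with no $k+1$ on an affine hyperplane. Every simplex spanned by $k+1$ of them has positive width. Hence we can fix $c\in(0,1]$ such that every slab
$$\{v:|\langle v,u\rangle-a|\le2c\},\qquad |u|=1,\ a\in\mathbb R,$$
contains at most $k$ points of $V^*$. Each $g_v$ is 2-Lipschitz.

**Lemma 1** (Fair prices). *Let $y_1,\dots,y_j\in\mathbb R^k$ be distinct, with $j\ge2$ and diameter $D$. Let $m\ge1$ and $V\subseteq V^*$ satisfy $|V|>j(m-1)+k\binom j2$. Then there is $p\in[-D,D]^j$ for which each of the sets*
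$$V_i(p)=\{v\in V:\ p_{i'}-p_i>\langle v,y_{i'}-y_i\rangle+2c|y_{i'}-y_i|\ \text{ for all }i'\ne i\}$$
*has at least $m$ elements.*

*Proof.* Take any $p\in\mathbb R^j$ and $v\in V$, and let $i$ maximize $\langle v,y_i\rangle-p_i$. If $v\notin V_i(p)$, then for some $i'\neq i$,
$$0\le p_{i'}-p_i-\langle v,y_{i'}-y_i\rangle\le2c|y_{i'}-y_i| .$$
So $v$ lies in a slab determined by $p$ and the pair $\{i,i'\}$. At most $k\binom j2$ vectors therefore belong to no $V_i(p)$. It follows that the open sets $G_i=\{p:|V_i(p)|\ge m\}$ cover $\mathbb R^j$.

Restrict them to the simplex $\{p\le0,\ \sum_ip_i=-jD\}$. If $p_i=0$, some $p_{i'}\le-D$, and $V_i(p)$ is empty. KKM now gives a point $p$ in all the $G_i$. Since every $V_i(p)$ is nonempty, all differences $|p_i-p_{i'}|$ are at most $D$. Subtract $p_1$ from every coordinate. □

Put $B=40/c$ and $W=16B^R$.

**Lemma 2** (Existence of potentials). *If $1\le r\le R$, $V\subseteq V^*$ and $|V|\ge\kappa(r)$, then $\mathcal Z_r$ has a $V$-potential with Lipschitz constant at most $32(r-1)W$.*

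*Proof.* For $r=1$ take $\varphi=0$. Let $r\ge2$, assume the claim for smaller ranks, and put $M'=32(r-2)W$.

*Step 1: clusters.* Fix a set $T$ with $2\le|T|\le r$ and diameter $D_T$. List its points as $y_1,y_2,\dots$, each farthest from those already listed. Let $a_j$ be the largest distance from a point of $T$ to $\{y_1,\dots,y_j\}$. Then $a_1\ge D_T/2$, at most $R-1$ of the $a_j$ are positive, and $y_1,\dots,y_j$ are pairwise at least $a_{j-1}$ apart.

The $R$ intervals $(\delta,B\delta]$ with $\delta=D_T/(16B^s)$, $0\le s<R$, are disjoint. Choose $\delta=\delta_T$ whose interval contains no $a_j$, and let $j$ be least with $a_j\le\delta$. Then $j\ge2$, the points $y_1,\dots,y_j$ are more than $B\delta$ apart, and
$$D_T/W\le\delta_T\le D_T/16 .$$

Call $T$ *admissible* for a set $S$ of at most $r$ points if $d_H(S,T)\le\delta_T$. In that case
$$\tfrac78D_T\le\operatorname{diam}S\le\tfrac98D_T. \tag{4}$$
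The sets $S_i=\{y\in S:|y-y_i|\le2\delta\}$, $i\le j$, are nonempty and partition $S$. Hence $|S_i|\le r-j+1$ and $\operatorname{diam}S_i\le4\delta$. If $T$ is admissible for both $S$ and $S'$, then $d_H(S,S')\le2\delta$, and the separation of the clusters gives $d_H(S_i,S'_i)\le d_H(S,S')$.

*Step 2: local potentials.* Let $m=\kappa(r-j+1)$. Then
$$\kappa(r)-1-j(m-1)-k\binom j2=k\left[2^{r-j}(2^{j-1}-j)-\binom{j-1}2\right]\ge0,$$
because $2^{j-1}\ge1+(j-1)+\binom{j-1}2$. Lemma 1 gives prices $p$ and sets $V_i$ of size at least $m$. By induction there are $M'$-Lipschitz $V_i$-potentials $\varphi_i$ on $\mathcal Z_{r-j+1}$. Whenever $T$ is admissible for $S$, define
$$\psi_T(S,y)=p_i+\varphi_i(S_i,y)\qquad(y\in S_i).$$
Then $|\psi_T|\le D_T+16\delta\le2D_T$.

For $y\in S_i$, take the vector $v\in V_i$ supplied by $\varphi_i$. Inequality (2) holds for $\psi_T$ when $z\in S_i$. If $z\in S_{i'}$ with $i'\ne i$, then
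$$\psi_T(S,z)-\psi_T(S,y)\ge p_{i'}-p_i-32\delta\ge g_v(y_{i'}-y_i)+8\delta\ge g_v(z-y).$$
Here we used $cB=40$ and $|(z-y)-(y_{i'}-y_i)|\le4\delta$. So $\psi_T$ satisfies (2).

It is also $(M'+4W)$-Lipschitz. For two arguments with the same cluster index, this follows from Step 1. Two arguments with different indices are at distance at least $\delta$, and their values differ by at most $4D_T\le4W\delta$.

*Step 3: gluing.* Put $\Psi_T(S,y)=\psi_T(S,y)-10W\,d_H(S,T)$. Set $\varphi=0$ when $S$ is a singleton, and otherwise
$$\varphi(S,y)=\sup\{\Psi_T(S,y):T\text{ admissible for }S\}.$$
The set $T=S$ is admissible, so (4) gives $-2\operatorname{diam}S\le\varphi(S,y)\le4\operatorname{diam}S$.

To check (2), take a sequence of sets $T$ approaching the supremum at $(S,y)$. Since $V$ is finite, we may assume they supply the same $v$. For every $z\in S$,
$$\varphi(S,z)\ge\Psi_T(S,z)\ge\Psi_T(S,y)+g_v(z-y),$$
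and we pass to the limit.

It remains to bound $\varphi(S,y)-\varphi(S',y')$ for two arguments at distance $e$. If $e\ge\operatorname{diam}S/(3W)$, the difference is at most $8\operatorname{diam}S+8e\le32We$.

Suppose instead that $e<\operatorname{diam}S/(3W)$. An admissible $T$ with $d_H(S,T)>\delta_T/2$ satisfies
$$\Psi_T(S,y)\le2D_T-5W\delta_T\le-3D_T\le-2\operatorname{diam}S\le\Psi_S(S,y),$$
so it can be omitted from the supremum at $S$. Every remaining $T$ is admissible for $S'$, since (4) gives $\delta_T/2\ge D_T/(2W)>e$. For these $T$,
$$\varphi(S',y')\ge\Psi_T(S',y')\ge\Psi_T(S,y)-(M'+14W)e .$$
Taking the supremum, and then exchanging the two arguments, shows that $\varphi$ is $(M'+32W)$-Lipschitz. □

*Proof of Proposition 1.* Let $\varphi$ be an $M$-Lipschitz $V^*$-potential on $\mathcal Z_R$. Suppose $(S,y)$ and $(S',y')$ satisfy (2) with the same $v$, and let $e=d_H(S,S')$. Choose $z\in S$ within $e$ of $y'$, and $z'\in S'$ within $e$ of $y$. Adding the two instances of (2) gives
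$$\begin{aligned}2c|y-y'|-4e&\le g_v(z-y)+g_v(z'-y')\\&\le[\varphi(S,z)-\varphi(S',y')]+[\varphi(S',z')-\varphi(S,y)]\le2Me .\end{aligned}$$
Thus $|y-y'|\le(M+2)\,d_H(S,S')/c$. The pairs allocated to $v$ therefore form the graph of a Lipschitz partial function. Extend it to a map $F_v$ on all nonempty compact sets by McShane's theorem. Every pair is allocated to some $v\in V^*$. □

*Proof of Corollary 1.* Cover $S$ by at most $R$ closed balls of radius $r_R(S)$, each meeting $S$. Their set of centres $T$ satisfies $d_H(S,T)\le r_R(S)$. Each point of $S$ is within $r_R(S)$ of a centre $F_\ell(T)$, and $|F_\ell(T)-F_\ell(S)|\le C\,r_R(S)$.

Conversely, Lipschitz maps with such a guarantee list every set of at most $R$ points exactly. Composing them with $x\mapsto Z(x)$ and extending gives a cover of every regular dataset of rank at most $R$, with a uniform Lipschitz constant. Theorem 1(b), proved below, applies with $d=k-1$ and shows that there are at least $\kappa_k(R)$ maps. □

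### A.2 PROOF OF THEOREM 1(a)

We first show that labels can be compressed to dimension $d+1$.

**Lemma 3** (Label compression). *Let $Z$ be regular, of rank at most $R$, with $(d,A)$-dimensional inputs. There are $\gamma=\gamma(R,d,A)>0$ and a 1-Lipschitz map $f:Z\to\mathbb R^{d+1}$ such that*
$$|f(x,y)-f(x,y')|\ge\gamma|y-y'|\qquad\text{for all }x\in X_Z\text{ and }y,y'\in Z(x).$$

*Proof.* A *conflict* is a triple $\pi=(x,y,y')$ with distinct $y,y'\in Z(x)$. Write $|\pi|=|y-y'|$ and $\partial f(\pi)=f(x,y)-f(x,y')$. We use the following covering bound for $\Lambda\ge1$.

> (∗) The conflicts whose inputs lie in a set of diameter at most $r$ split into at most $AR^2\Lambda^d$ groups of diameter at most $2r/\Lambda$.

To see this, split the inputs into at most $A\Lambda^d$ parts of diameter at most $r/\Lambda$, and pick $x_0$ in each part. Every label over that part is within $r/\Lambda$ of a label of $x_0$. Group the conflicts by the part and by these two labels.

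*Step 1: a coloured net.* Call conflicts $\pi,\nu$ *close* if their distance is at most $\min\{|\pi|,|\nu|\}/16$. Let $\mathcal N$ be a maximal family with no two distinct members close. Every conflict is close to some member $\nu=(x_\nu,y_\nu,y'_\nu)$.

Fix $x\in X_Z$, and consider the members with $\rho(x,x_\nu)\le|\nu|/4$. For each of them, (1) gives two labels of $x$ at a distance $t\in[|\nu|/2,3|\nu|/2]$. There are at most $R^2$ possible values of $t$. The members with a given $t$ have inputs within $t/2$ of $x$ and are more than $t/24$ apart. By (∗) with $r=t$ and $\Lambda=48$, there are at most $AR^248^d$ of them. The total is at most $\Delta=\lceil AR^448^d\rceil$.

We can therefore colour $\mathcal N$ greedily with $\Delta$ colours, in order of decreasing size, so that distinct members of one colour satisfy
$$\rho(x_\nu,x_{\nu'})>\max\{|\nu|,|\nu'|\}/4 .$$
Define 1-Lipschitz functions on $Z$ by
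$$b_\nu(z)=\min\Big\{\frac{|\nu|}{16},\ \Big(\frac{|\nu|}8-\operatorname{dist}\big(z,(x_\nu,y_\nu)\big)\Big)_+\Big\}.$$
Over any input, at most one function of each colour is nonzero. If $\pi=(x,y,y')$ is close to $\nu$, then $b_\nu(x,y)=|\nu|/16$ and $b_\nu(x,y')=0$.

*Step 2: one perturbation per colour.* Put $\eta_1=1/4$. Successively choose $\Lambda_i\ge1$ and define $\eta_{i+1}$ so that
$$AR^29^{d+1}/\Lambda_i<\eta_i^{d+1},\qquad \eta_{i+1}=\min\{\eta_i/2,\ 1/(256\Lambda_i)\}.$$
These numbers depend only on $R,d,A$. Starting from $f_0=0$, we set
$$f_i=f_{i-1}+\sum_{\nu\text{ of colour }i}b_\nu w_\nu,\qquad w_\nu\in\mathbb R^{d+1},\ |w_\nu|\le\eta_i .$$
The added sum is $2\eta_i$-Lipschitz, so every $f_i$ is 1-Lipschitz.

To choose $w_\nu$, consider
$$D_\nu=\{-16\,\partial f_{i-1}(\pi)/|\nu|:\ \pi\text{ close to }\nu\}.$$
The map $\partial f_{i-1}$ is 2-Lipschitz. By (∗) with $r=|\nu|/8$, the set $D_\nu$ is a union of at most $AR^2\Lambda_i^d$ sets of diameter at most $8/\Lambda_i$. Its $1/\Lambda_i$-neighbourhood is covered by that many balls of radius $9/\Lambda_i$, whose total volume is less than that of a ball of radius $\eta_i$. So there is $w_\nu$ of norm at most $\eta_i$ at distance at least $1/\Lambda_i$ from $D_\nu$.

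Every $\pi$ close to $\nu$ has $|\pi|\le2|\nu|$, and hence
$$|\partial f_i(\pi)|=\Big|\partial f_{i-1}(\pi)+\frac{|\nu|}{16}w_\nu\Big|\ge\frac{|\nu|}{16\Lambda_i}\ge\frac{|\pi|}{32\Lambda_i}.$$
The later rounds add a $4\eta_{i+1}$-Lipschitz function, which changes this quantity by at most $|\pi|/(64\Lambda_i)$. Take $f=f_\Delta$ and $\gamma=\min_{i\le\Delta}1/(64\Lambda_i)$. □

*Proof of Theorem 1(a).* If $q=k$, use the models $x\mapsto F_\ell(Z(x))$ from Proposition 1, extended to $\mathcal X$.

Otherwise $q=d+1$. With $f$ from Lemma 3, the dataset $\{(x,f(x,y)):(x,y)\in Z\}$ is regular and has rank at most $R$. By Proposition 1, it is covered by $\kappa_{d+1}(R)$ functions that are $C$-Lipschitz on $X_Z$. Suppose the images of $(x,y)$ and $(x',y')$ lie on the same graph. Choose $y''\in Z(x')$ with $|y''-y|\le\rho(x,x')$. Then
$$\gamma|y''-y'|\le|f(x',y'')-f(x,y)|+|f(x,y)-f(x',y')|\le(1+C)\rho(x,x').$$
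So $|y-y'|\le(1+(1+C)/\gamma)\,\rho(x,x')$. Thus $Z$ splits into $\kappa_{d+1}(R)$ graphs of Lipschitz partial functions, which we extend. □

### A.3 PROOF OF THEOREM 1(b)

**Lemma 4** (Antipodal counting). *Let $s:\mathbb S^{q-1}\to\mathbb R^K$ be continuous and odd, with at least $m\ge1$ positive coordinates at every point. Then $K\ge2m+q-1$.*

*Proof.* By oddness there are also at least $m$ negative coordinates, so $K\ge2m$. For $2m-1\le t\le K-1$, let $P_t(u)$ be the positive part of the $m$-th largest of $s_1(u),\dots,s_t(u)$. The map
$$u\mapsto\big(P_t(u)-P_t(-u)\big)_t\in\mathbb R^{K-2m+1}$$
is continuous and odd.

Fix $u$, and take the first $t$ in this range for which $s_1(u),\dots,s_t(u)$ include $m$ positive or $m$ negative entries. It exists, since $t=K-1$ qualifies. Only one sign occurs $m$ times there: either $t=2m-1$, or one entry has been added since neither did. Hence exactly one of $P_t(u),P_t(-u)$ is positive, and the map has no zero. Borsuk–Ulam gives $K-2m+1\ge q$. □

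*Proof of Theorem 1(b).* We place the labels in $\mathbb R^q\subseteq\mathbb R^k$. By orthogonal projection, we may assume the models take values there too.

*Step 1: inputs that forget a sign.* Identify vectors with polynomials, and write $*$ for their product. For $u,u'\in\mathbb S^{q-1}$ put
$$\tau(u,u')=\min\{|u-u'|,|u+u'|\}=d_H(\{\pm u\},\{\pm u'\}).$$
We have $u*u-u'*u'=(u-u')*(u+u')$. Products of nonzero polynomials are nonzero, so by compactness $|a*b|$ is comparable to $|a||b|$, with constants depending only on $q$. A suitable multiple $\iota(u)\in\mathbb R^{2q-1}$ of $u*u$ therefore satisfies
$$2\tau(u,u')\le|\iota(u)-\iota(u')|\le C_q\,\tau(u,u').$$
Its image is bi-Lipschitz to real projective space, and hence is $(q-1,A_0)$-dimensional for some $A_0=A_0(q)\ge1$.

*Step 2: the dataset.* Fix $L$ and induct on $R$. For $R=1$ take one point. Let $Z'$ be the dataset for $R-1$, which needs at least $m=\kappa_q(R-1)$ models. Translations, and a common rescaling of inputs and labels, preserve regularity, dimension and $R_L$. We may thus assume that its inputs and labels lie in the unit balls.

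Choose a finite set $U=-U\subseteq\mathbb S^{q-1}$ such that every $w\in\mathbb S^{q-1}$ has some $u\in U$ with
$$L|\iota(w)-\iota(u)|+|w-u|\le1/4. \tag{5}$$
Choose an odd function $\sigma:U\to\{\pm1\}$ and a unit vector $e_1\in\mathbb R^{2q-1}$. Take $\delta>0$ with $(4L+1)\delta\le1/4$, and with $10\delta\le\tau(u,u')$ whenever $u,u'\in U$ and $u'\ne\pm u$. For each $u\in U$ and $x\in X_{Z'}$, let $Z$ contain
$$\text{the input }\ \iota(u)+\delta\big(x+3\sigma(u)e_1\big)\quad\text{with label set}\quad\{-u\}\cup\big(u+\delta Z'(x)\big).$$

We check (1). For two inputs with the same $u$, it is inherited from $Z'$. Inputs belonging to $u$ and $-u$ are at least $4\delta$ apart, while their label sets are within $2\delta$. In the remaining case, the inputs are at least $2\tau-8\delta$ apart and the label sets are within $\tau+2\delta\le2\tau-8\delta$. In particular the listed inputs are distinct, so the rank is at most $R$.

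*Step 3: the number of models.* Suppose $L$-Lipschitz models $h_1,\dots,h_K$ cover $Z$. For each $u\in U$, at least $m$ of them meet the copy of $Z'$ belonging to $u$. Each of these satisfies $|h_\ell(\iota(u))-u|\le(4L+1)\delta\le1/4$. By (5), every $w\in\mathbb S^{q-1}$ has at least $m$ models with $|h_\ell(\iota(w))-w|\le1/2$.

Since $\iota$ is even, the map
$$s_\ell(w)=\langle h_\ell(\iota(w)),w\rangle$$
is odd, and it has at least $m$ positive coordinates everywhere. Lemma 4 gives $K\ge2m+q-1=\kappa_q(R)$.

*Step 4: the dimension.* Put $d_0=q-1\le d$, and let $X_{Z'}$ be $(d_0,A')$-dimensional with $A'\ge1$. The set $X_Z$ consists of clusters, each made of two copies of $X_{Z'}$ within $4\delta$ of a centre $\iota(u)$. Distinct centres are at least $20\delta$ apart. We cover a subset of diameter at most $r$ by sets of diameter at most $r'\le r$.

If $r\le8\delta$, the subset lies in one cluster, and $2A'(r/r')^{d_0}$ sets suffice. Otherwise the centres of the clusters it meets have diameter at most $2r$, and there are two cases.

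- If $r'\ge16\delta$, group the centres into at most $A_0(4r/r')^{d_0}$ sets of diameter at most $r'/2$. The corresponding unions of clusters have diameter at most $r'$.
- If $r'<16\delta$, there are at most $A_0(2r/(16\delta))^{d_0}$ centres, and each cluster needs at most $2A'(16\delta/r')^{d_0}$ sets.

So $X_Z$ is $(d_0,\,2\cdot4^{d_0}A_0A')$-dimensional. By induction, the constant depends only on $R$ and $q$. □

### A.4 PROOF OF THEOREM 2

For $\varepsilon\ge0$, order the data by
$$(x,y)\prec(x',y')\iff y'-y>L\rho(x,x')+2\varepsilon .$$
This is a strict partial order. Every point of an antichain $\mathcal A$ is fitted within $\varepsilon$ by the $L$-Lipschitz model
$$x\mapsto\varepsilon+\min_{(x',y')\in\mathcal A}\big(y'+L\rho(x,x')\big).$$
By Mirsky's theorem, the upper bounds reduce to bounding the size of a chain. Let $Y$ be the set of labels in a chain, and let $x_y$ be the input paired with $y\in Y$. Distinct elements $y,y'$ are more than $2\varepsilon$ apart, and (1) gives
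$$\operatorname{dist}\big(y',Z(x_y)\big)<|y-y'|/L. \tag{6}$$

*Proof of (a).* Take $L=3$, $\varepsilon=0$ and $Y_0=Y$. While $|Y_s|\ge2$, bisect the interval spanned by $Y_s$. Let $Y_{s+1}$ be its part in a closed half containing at least half of its points, and let $z_s$ be the endpoint outside that half. The process ends after $T$ steps at a single point $y$, so $|Y|\le2^T$.

For $s<s'$, both $y$ and $z_{s'}$ lie in the half kept at step $s$. Hence either $z_s$ and $z_{s'}$ are on opposite sides of $y$, or $|z_s-y|\ge2|z_{s'}-y|$. The open intervals with centres $z_s$ and radii $|z_s-y|/3$ are therefore disjoint, and they avoid $y$. By (6), each contains a label of $x_y$. So $T+1\le R$ and $|Y|\le2^{R-1}$. □

*Proof of the upper bound in (b).* Take $2\varepsilon=(4R/L)^t$ and $Y_0=Y$. For $s=1,\dots,t$, let $D$ be the diameter of $Y_{s-1}$. Cut $Y_{s-1}$ at every gap of length at least $2D/L$ between consecutive points. Let $j_s$ be the number of blocks, and keep a block $Y_s$ with the most points. A singleton is kept unchanged, with $j_s=1$.

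By (6), $Y_{s-1}$ is covered by $R$ intervals of length $2D/L$. Extending each to the right by $2D/L$ covers the gaps inside all blocks. Thus $\operatorname{diam}Y_s\le4RD/L$. After $t$ steps the diameter is at most $2\varepsilon$, so $Y_t$ is a single point $y$, and $|Y|\le j_1\cdots j_t$.

At each step with $D>0$, the open $D/L$-neighbourhoods of the blocks are disjoint. By (6), $x_y$ has a label in the neighbourhood of every discarded block. The point $y$ and all later neighbourhoods lie in the neighbourhood of the kept block, so these labels are all distinct. Hence $1+\sum_s(j_s-1)\le R$, which gives $|Y|\le\Pi(R,t)\le K$. □

*Proof of the lower bound in (b).* Choose $j_1,\dots,j_{t+1}$ attaining $\Pi(R,t+1)>K$, and put $\lambda=1/(4RL)$. Consider the words $w\in\prod_{s=1}^{t+1}\{0,\dots,j_s-1\}$. Give a prefix the value
$$\operatorname{val}(w_1\dots w_s)=\frac1R\sum_{i\le s}w_i\lambda^{i-1}.$$
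The digits after position $s$ contribute between $0$ and $\lambda^s$. In particular all values lie in $[0,1]$. If $w,w'$ first differ at position $s$, then
$$|\operatorname{val}(w)-\operatorname{val}(w')|\ge\lambda^{s-1}/R-\lambda^s\ge\lambda^{s-1}/(2R). \tag{7}$$

Take the inputs $x_w=\operatorname{val}(w)/(2L)$ and one target $c_u$ for each word $u$. For $u\ne w$, let $c_u(x_w)$ be the value of the shortest prefix of $u$ that is not a prefix of $w$. Put $c_w(x_w)=\operatorname{val}(w)$. Each input has at most $1+\sum_s(j_s-1)\le R$ labels.

Suppose $w,w'$ first differ at position $s$. By (7), $|x_w-x_{w'}|\ge\lambda^s$. The prefixes defining $c_u(x_w)$ and $c_u(x_{w'})$ either coincide or both have length at least $s$, so their values differ by at most $\lambda^s$. Every target is therefore 1-Lipschitz, and the union of their graphs is regular. It has at most $R\,2^{R-1}$ points.

This dataset contains the points $(x_w,\operatorname{val}(w))$, which lie on a line of slope $2L$. There are more than $K$ of them, so two have the same nearest model. That model is $L$-Lipschitz, so its two errors sum to at least half the difference of their labels. By (7), this difference is at least $\lambda^t/(2R)$. One of the errors is therefore at least $\lambda^t/(8R)$. □
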